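# Local Maxima of the Real Root Count in the Ellipsoid Model of Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergür, Lindberg and Miller model the power flow equations by systems $\|A_1x\|^2=\dots=\|A_nx\|^2=1$ and use reinforcement learning to find instances with many real solutions. One motivation is that hill climbing may stop at a poor local maximum. We determine how poor such a maximum can be. Call a system a *trap* if every continuous path to a system with more nonsingular real solutions passes through one with fewer. Among tuples of invertible $n\times n$ matrices, the smallest trap has $n^{2+o(1)}$ solutions, whereas the global maximum is $2^n$. The construction is asymptotic. It lives in the full matrix space searched by the agents and does not impose the structure of a power network.

## 1 Introduction

### 1.1 Power Flow Equations and Intersections of Ellipsoids

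The operating points of a power network are the real solutions of a quadratic system, and stability analysis depends on knowing many of them. Linear combinations of the equations turn the system into an intersection of concentric ellipsoids [9]. Ergür, Lindberg and Miller [7] therefore study

$$\|A_1x\|^2=\|A_2x\|^2=\dots=\|A_nx\|^2=1,\qquad x\in\mathbb R^n,\tag{1}$$

where $A=(A_1,\dots,A_n)$ ranges over tuples of real $n\times n$ matrices. Let $N(A)$ be the number of nonsingular real solutions. Its maximum is $2^n$, and the Gaussian baseline of [7] is $2^{n/2}$ up to a polynomial factor.

### 1.2 Problem Statement

Hill climbing deforms a system so that complex solutions become real while the existing real solutions survive. In [7] it is remarked, without proof, that this can end in a suboptimal local maximum. The agents trained there are allowed to lose solutions on the way.

We call $A$ a **trap** if $N$ is constant on the connected component of $A$ in the open set $\{N\ge N(A)\}$. No continuous deformation can improve a trap without first losing solutions, however far it travels. Global maxima are traps. Are there others, and how few solutions can they have?

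### 1.3 Our Contributions

**Theorem 1.1.** *Let $T(n)$ be the least value of $N(A)$ over traps with all $A_i$ invertible.*

1. *For every $n\ge3$, we have $T(n)>\binom n2+1$.*
2. *For every $\gamma>0$ and all sufficiently large $n$, we have $T(n)\le n^{2+\gamma}$.*

- Hill climbing can be stuck at a polynomial count, exponentially far below the Gaussian baseline. This happens on an open set of starting points with entries in $[-1,1]$.
- The exponent $2$ is sharp. From any invertible tuple, more than $\binom n2+1$ solutions can be reached without dropping below the initial count.

### 1.4 Related Work

**Hill climbing.** Dietmaier [6] introduced the method to find a Stewart–Gough platform with 40 real postures. It was refined in [8] and applied to enumerative problems in [2, 1]. These works produce instances with many real roots. We know of no earlier proof that unrestricted square quadratic systems have a local maximum that is not global.

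**Root counts and chambers.** Shub and Smale [11] computed the average root count in their Gaussian model. Dickenstein, Rojas, Rusek and Shih [5] found very small discriminant chambers with extremal counts in a sparse family. In our problem every coefficient may move, so every coefficient must be controlled.

**Rigidity.** We borrow two general ideas. Forcing arithmetic relations by incidence conditions is familiar from Mnëv's universality theorem [10]. Removing first-order motions by a positive second-order form is the prestress method of Connelly and Whiteley [4], which builds on [3]. We use no theorem from these papers.

## 2 Lower Bound Analysis

Put $\nu=n-1$. For a system $f$ of $\nu$ real quadrics in $\mathbb P^\nu$, let $N(f)$ count its simple real roots, and define traps as before. Set $Q_i=A_i^TA_i$ and $f(A)=(x^T(Q_i-Q_n)x)_{i<n}$.

**Lemma 2.1.** *We have $N(A)=2N(f(A))$. Up to a positive scalar, every $f$ equals $f(A)$ for an invertible tuple with entries in $[-1,1]$. An invertible tuple $A$ is a trap if and only if $f(A)$ is.*

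*Proof.* A simple real root of $f(A)$ has $x^TQ_nx>0$, since otherwise every $A_ix$ vanishes. It therefore scales to two solutions of (1). At a solution of (1), the vectors $(Q_i-Q_n)x$ are orthogonal to $x$ and $Q_nx$ is not, so the two notions of nonsingularity agree.

To realize $f$, take $Q_n$ to be a large multiple of the identity, put $A_i=Q_i^{1/2}$, and rescale. Paths of tuples project to paths of systems. Conversely, to lift a path starting at $f(A)$, first add a growing multiple of the identity to all $Q_i$. Then follow the path with $Q_n$ fixed, keeping the orthogonal polar factors of the $A_i$ constant. ∎

**Proof of Theorem 1.1(1).** Suppose $2N(f)\le\binom n2+1$. If $N(f)=0$, then $f$ is clearly not a trap. A small perturbation cannot decrease $N$, and if it increases $N$ we are done. So assume $f$ is generic with $N(f)>0$. Then $f_1,\dots,f_{\nu-1}$ generate the ideal of a smooth irreducible curve $C$.

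The real quadrics whose restrictions to $C$ vanish doubly at all real roots of $f$ form a space of dimension at least $\binom{n+1}2-2N(f)\ge\nu$. One of them, $h$, is therefore nonzero on $C$. Replacing $f_\nu$ by $f_\nu+th$ keeps these roots simple for every $t$.

The function $f_\nu/h$ on $C$ has a pole at each real root, so it is nonconstant. Choose a real point $y\in C$ with $h(y)\ne0$ at which its derivative is nonzero. For $t=-f_\nu(y)/h(y)$, the point $y$ is an additional simple root. ∎

## 3 Trap Design

We build a system $F$ with few real roots, many of which come in tight clusters of four. A cluster stays real only if a certain function of the coefficients stays near zero. These conditions will determine $F$ up to changes of coordinates and a tiny error.

Fix an integer $r\ge1000$ and let $n$ be large. Put

$$B=\lceil n^{1/r}\rceil,\qquad L=10^4B^4,\qquad \varepsilon=2^{-B},\qquad \zeta=e^{2\pi\sqrt{-1}/3},$$

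and let $M$ be the power of $3$ with $B^6\le M<3B^6$.

We write $a\lesssim b$ or $a=O^*(b)$ if $|a|\le n^Cb$, where $C$ depends only on $r$. A quantity is *small* if it is at most $n^{-C}$ for a sufficiently large such $C$. Every fixed positive power of $\varepsilon$ is small. The norm of a system is the largest absolute value of its coefficients.

### 3.1 Variables and Equations

We work in an affine chart, with three kinds of variables:

- $M$ *bits* $c_k$, with equations $c_k^2-c_k=0$. A bit is *on* if it equals $1$.
- $K$ *sites* $z_s\in\mathbb C=\mathbb R^2$, with equations $z_s^2-\bar z_s=0$. Each site has the four simple roots $0,1,\zeta,\zeta^2$. The labels $s$ are distinct points of $\{1,\dots,B\}^r$.
- $d$ *outputs* $y_i$, with equations $y_i^2-H_i=0$, called *rows*.

Bits and outputs are *control variables*. A *block* is a control variable or a site.

Row $i$ has a set $V_i$ of bits, partitioned into triples. Each triple has a weight in

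$$\{1+j/L:0\le j\le L\}\ \cup\ \{1\pm2^{-j}:1\le j\le2B\}.$$

The three pairs in a triple are *edges* of row $i$ and inherit its weight. We set

$$H_i=h_i-\sum_{\text{edges }kl\text{ of row }i}w_{kl}\,c_kc_l,$$

with $h_i$ as follows.

| Rows | $h_i$ |
|---|---|
| $\lceil100\ln M\rceil$ *testers* | $100$ |
| two *gates* | $100-34\sum_s\lvert z_s\rvert^2-10^{-4}\sum_{k\notin V_i}c_k$ |
| one *probe* for each monomial $P$ of degree $\le4$ in $r$ variables | $100-L^{-1}\sum_sP(s)\lvert z_s\rvert^2$ |
| three *ports* for each $j\in\{0,1\}$ | $100-\sigma_i\operatorname{Re}(\zeta^j\sum_sz_s)$ |
| *partners* $i\in\mathbb Z/1000$ | $100-\frac1{100}\sum_j\theta_{ij}y_j$ |

In the last line, $j$ runs over all non-partner rows and the partners $i-1,\dots,i-61$. The *port bits* $\sigma_i$ and the *switches* $\theta_{ij}$ are distinct members of the set of bits. Add one more tester if needed for parity, and choose $K$ so that $M+2K+d=\nu$. Then $K\sim n/2$ and $2^d=O_r(B^{420})$.

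**Lemma 3.1.** *The triples and weights can be chosen so that:*

1. *No pair is an edge of two rows, and each row has at least $B$ triples of every weight.*
2. *The sets $V_i$ of non-testers are pairwise disjoint and contain no switch or port bit.*
3. *Given bits $k,k'$ and control variables $a,b$ different from them, some tester $i$ has $k,k'\in V_i$ and $a,b\notin V_i\cup\{y_i\}$.*

*Proof.* Identify the bits with a vector space over $\mathbb F_3$. Give each row its own direction, and use lines in that direction as triples. The $O_r(1)$ non-testers need $O(B^5)=o(M)$ lines each, which we choose greedily.

For each tester, take each line independently with probability $1/2$. With high probability every tester gets at least $M/9$ lines, enough for (1). Given $k,k',a,b$, all but six testers satisfy (3) with probability at least $1/16$. Finally, $(M+d)^4(15/16)^{100\ln M-6}\to0$. ∎

This defines $F$. Two bits are *adjacent* if they form an edge of some row. Row $j$ is *upstream* of row $i$ if a chain of switches that are on feeds $y_j$ into row $i$. A cycle would need at least 17 switches.

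### 3.2 Tests

A **test of row $i$ with partner $p$** is a real point $x$ such that:

- $y_i=y_p=0$, $H_i(x)=\varepsilon^2$ and $H_p(x)=\varepsilon$;
- all equations other than rows $i,p$ hold, and $|y_j|\ge1$ for $j\ne i,p$;
- at most 11 switches are on, and the only one in row $p$ is $\theta_{pi}$.

Near a test, rows $i$ and $p$ read $y_i^2=\varepsilon^2$ and $y_p^2=\varepsilon-y_i/100$. So $F$ has a cluster of four simple real roots there.

A *site state* is a root $z$ of the site equations with at most two nonzero entries. The gates force every test to have such a $z$. A control variable *touches* the partner $p$ if it is $y_p$, a bit of $V_p$, or a switch $\theta_{pj}$ or $\theta_{jp}$. It touches at most two partners.

**Lemma 3.2.** *Fix a row $i$ and a set $S$ of at most ten control variables other than $y_i$. Some partner $p$ with a switch $\theta_{pi}$ is touched neither by $S$ nor by a bit sharing a triple of row $i$ with $S$.*

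*Any values of the bits in $S$, and any site state, extend to a test of row $i$ with this partner. The additional bits that are on are $\theta_{pi}$ and the bits of a set of edges, called a* word, *in each of the rows $i$, $p$ and the rows upstream of $i$.*

*Word bits are not switches or port bits. They are neither equal nor adjacent to $\theta_{pi}$, to bits of $S$, or to bits of other word edges. Upstream outputs can be prescribed to be $\pm1$, and the remaining nonzero outputs can have any signs.*

*Proof.* At most 60 partners are excluded, and at least 61 are available. The bits of $S\cup\{\theta_{pi}\}$ span at most ten edges of any row. We will use at most 12 words of at most 113 edges, so $31\le h_j\le102$ for all $j$. Rows without a word then have $H_j\ge11$.

In a row with a word we have $h_j\in L^{-1}\mathbb Z$, and we want $H_j$ to equal $\varepsilon^2$, $\varepsilon$ or $1$. For each existing edge of weight $1\pm2^{-a}$, add one of weight $1\mp2^{-a}$. In rows $i$ and $p$, add an edge of weight $1-\varepsilon^2$ and $1-\varepsilon$ respectively. What remains to be subtracted is a multiple of $1/L$ between $10$ and $102$.

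Now $m$ edges with weights of the form $1+a/L$ realize every such multiple in $[m,2m]$. The words change the $h_j$ of a gate by less than $1$, so we can fix all the numbers $m$ first and the weights afterwards. The adjacency conditions exclude only $O(d)=o(B)$ triples at each choice. ∎

We use Lemma 3.2 with two conventions.

First, when comparing tests we keep the partner and its word, and we change another word only if its required weight changes. For example, flipping a bit of $V_i$ whose two triple-mates are off does not change $H_i$.

Second, outputs other than $y_i$, $y_p$ and the upstream ones may be treated as *free variables*. Indeed, suppose a polynomial that is multilinear in them is bounded by $E$ for all choices of signs. Eliminating them one at a time, downstream first, shows that all its coefficients are bounded by $E$.

**Lemma 3.3.** *Let $\phi_e$ be numbers indexed by the edges of a row. Suppose any two sets of at most two edges, all in different triples and with equal total weight, have $\phi$-sums differing by $O^*(E)$. Then $\phi_e=tw_e+O^*(E)$ for some $t$.*

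*Proof.* Work up to $O^*(E)$. The number $\phi_e$ depends only on $w_e$, so put $\psi(u)=\phi(1+u)-(1+u)\phi(1)$. Then $\psi(1)=0$, and $\psi(u)+\psi(v)=\psi(u+v)$ whenever these weights exist. Hence $\psi(j/L)=j\psi(1/L)=0$. Repeated halving gives $\psi(2^{-j})=0$, and then $\psi(-2^{-j})=0$. Only $O(L+B)$ errors accumulate. ∎

## 4 Rigidity Analysis

Two systems are *equivalent* if they differ by a real projective change of variables and an invertible real linear recombination of the equations.

Lemma 4.2 shows that each cluster continues to four complex roots of $f$ when $\|f-F\|$ is small. We say that $f$ **passes** if, for every test, these four roots are real and simple.

**Proposition 4.1.** *If $\|f-F\|$ is small and $f$ passes, then $f$ is equivalent to a passing system $F+g$ with $\|g\|\le\varepsilon^{1/3}$.*

### 4.1 A Normal Form

Call a quadric *reduced* if it contains none of $c_k^2$, $y_i^2$, $\operatorname{Re}z_s^2$, $\operatorname{Im}z_s^2$. It may contain $|z_s|^2$. Subtracting equations of $F$ reduces any quadric.

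Functions on the four roots of a site have the basis $1,\operatorname{Re}z,\operatorname{Im}z,|z|^2$. So each quadratic coefficient of a reduced quadric can be recovered, with bounded loss, by varying at most two blocks.

We may assume that $f=F+g$, where $g$ is reduced and satisfies the following conditions.

**(N1)** The perturbation $g_k$ of a bit equation has no constant term and no monomial containing $c_k$. Moreover, for the first two bits, $g_1$ has no linear terms and $g_2$ has no linear term $c_1$.

**(N2)** For a site, $g_s=\alpha_s-\bar z_s(2\lambda_s-\bar\lambda_s)$. Here $\alpha_s$ is a quadric and $\lambda_s$ is a linear form in the real variables outside site $s$, both with complex coefficients.

**(N3)** For a row, $g_i$ has no monomial containing $y_i$, and one fixed edge of row $i$ has coefficient zero.

We first check this infinitesimally. A projective vector field $\xi(x)+\ell(x)x$, with $\xi$ affine and $\ell$ linear, changes $F$ by $DF\cdot(\xi+\ell x)-2\ell F$. We treat bits, sites and rows in that order, reducing as we go.

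- A bit equation changes by $(2c_k-1)\xi_k+\ell c_k$. Use $\xi_k$ to remove the quadratic terms containing $c_k$. Taking all $\xi_k=-\ell/2$ adds $\ell/2$ to every $g_k$, which gives the last condition of (N1). Then $\xi_k\in\operatorname{span}(1,c_k)$ removes the terms $1$ and $c_k$.
- A site equation changes by $2z_s\xi_s-\bar\xi_s$. Taking $\xi_s$ to be a multiple of $\bar z_s$, then affine in the other variables, then a multiple of $z_s$, gives (N2).
- The field $\xi\,\partial/\partial y_i$ changes row $i$ by $2y_i\xi$ and partner rows by $\theta_{pi}\xi/100$. First remove the terms $y_iy_j$ from every $g_i$, and then its other terms containing $y_i$. Finally $\xi=y_i$ adds $2H_i$ and adjusts the edge coefficient.

All coefficients used are $O^*(\|f-F\|)$. The quantitative inverse function theorem now gives an equivalence within $O^*(\|f-F\|)$ of the identity that achieves the normal form. It maps clusters to clusters, and $\kappa:=\|g\|$ is small.

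The *inputs* of a site equation, gate or probe are the site variables. The inputs of a port are the site variables and its port bit. Other equations have no inputs. Write $g=g^I+g^C$, where $g^I$ collects, in each equation with inputs, the monomials involving only its inputs, including the constant. Put $\eta=\|g^C\|$.

At a root of the bit and site equations, a perturbation in normal form causes the first-order displacements

$$\delta c_k=(1-2c_k)g_k,\qquad \delta z_s=\bar\alpha_s-\tfrac23\alpha_s\bar z_s-\tfrac43\bar\alpha_s|z_s|^2+z_s\lambda_s.\tag{2}$$

To check the second formula, substitute it into $2z_s\,\delta z_s-\overline{\delta z_s}+g_s=0$, for $z_s=0$ and for $z_s^3=1$.

### 4.2 What a Test Measures

Fix a test $x$ of row $i$ with partner $p$, and put $v=y_i$ and $u=y_p$. The other equations have a block triangular Jacobian in the other variables. Its depth is bounded and its diagonal blocks have bounded inverses, so its inverse is $O^*(1)$.

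We can therefore solve those equations holomorphically in $(u,v)$ and $g$ on a polydisc of radius $\gtrsim1$. The two remaining equations become

$$v^2=\varepsilon^2+\varphi(u,v),\qquad u^2=\varepsilon-v/100+\psi(u,v).$$

Define $R_x(g)=\varphi(0,0)$.

**Lemma 4.2.** *Every $f$ with $\|f-F\|$ small has exactly four roots, with multiplicity, in a fixed neighborhood of $x$ of radius $\gtrsim1$. They lie within $O^*((\|f-F\|+\varepsilon)^{1/4})$ of $x$. If $f=F+g$ is in normal form and all four are real, then*

$$R_x(g)\lesssim(\eta+\varepsilon)^{3/2}.$$

*Proof.* If $g^C=0$, then $\varphi$ is constant and $\psi=0$, because nothing upstream of row $i$ depends on $u$ or $v$. So in general $\varphi-R_x(g)$ and $\psi$ are $O^*(\eta)$. The second equation gives $v=100(\varepsilon-u^2)+O^*(\eta)$, and the first becomes

$$10^4u^4-R_x(g)+e(u)=0.$$

Here $e$ is holomorphic, $e\lesssim\eta+\varepsilon$ on a disc of radius $\gtrsim1$, and $e(0)\lesssim(\eta+\varepsilon)^2$. For arbitrary $f$ the same holds with $\|f-F\|$ in place of $\eta$. Rouché's theorem gives the first two claims.

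The squares of the roots of $10^4u^4-R_x(g)$ sum to zero. Comparing the contour integrals for this power sum gives $\sum u_j^2\lesssim\eta+\varepsilon$ for the four actual roots. If they are real, each is $O^*((\eta+\varepsilon)^{1/2})$. Substituting one into the equation bounds $R_x(g)$. ∎

Put $E=(\eta+\varepsilon)^{3/2}+\kappa\eta$, and write $\approx$ for equality up to $O^*(E)$. Expand $R_x(g^I+g^C)$ in $g^C$ and use Cauchy's estimates. Since $F+g$ passes, every test of row $i$ satisfies

$$g_i^C(x)\approx\nabla H_i(x)\cdot\delta+R_x(g^I),\tag{3}$$

where $\delta$ is the first-order displacement caused by $g^C$, with $y_i$ and $y_p$ held at zero.

Under $g^I$ the bits do not move, and the perturbed sites depend only on $z$. So for a non-partner row, $R_x(g^I)$ is a function $\Psi_i$ of the inputs alone. For a tester it is zero.

### 4.3 The Control Part

**Lemma 4.3.** *We have $\eta\lesssim\varepsilon$, and $\Psi_i\lesssim\varepsilon$ for all site states and values of the port bits.*

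*Proof.* In this proof $g$ stands for $g^C$, and all tests come from Lemma 3.2. We show that every coefficient of $g$ is $\approx0$.

**Step 1: quadratic terms in bit equations.** For a tester, (3) reads

$$g_i\approx-\sum_{kl}w_{kl}\bigl(c_l(1-2c_k)g_k+c_k(1-2c_l)g_l\bigr).\tag{4}$$

Fix a bit $k$ and a reduced quadratic monomial not containing $c_k$. Let $G_l$ be its coefficient in $g_l$. By Lemma 3.1, choose a tester with $k\in V_i$ such that $V_i\cup\{y_i\}$ avoids the blocks of this monomial.

Varying these blocks does not change the words. So (4) still holds when each quadric is replaced by its coefficient of the monomial. Let $\{l,l',l''\}$ be the triple containing $k$. Comparing the triple being off with only $l$ being on gives $G_{l'}+G_{l''}\approx0$. The three such relations give $G_k\approx0$.

**Step 2: linear terms in bit equations.** Fix a real variable $x_a$, and let $\beta_k$ be its coefficient in $g_k$. Given two bits different from $x_a$, choose a tester that contains both and avoids $x_a$. The coefficient of $x_a$ in (4) gives

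$$\sum_{kl}w_{kl}(\beta_k+\beta_l)c_kc_l\approx\ell(x)$$

for a fixed affine function $\ell$. Flipping single bits shows that the coefficients of $\ell$ on $V_i$ are $\approx0$.

Now put up to four edges into $S$, and compare two choices of edges with equal total weight. This verifies the hypothesis of Lemma 3.3 for $\phi_{kl}=w_{kl}(\beta_k+\beta_l)$. Hence $\beta_k+\beta_l\approx t$ on every edge, and $\beta_k\approx t/2$ throughout $V_i$.

Thus all $\beta_k$ with $c_k\ne x_a$ agree, and one is zero by (N1). From now on $g_k\approx0$ and $\delta c\approx0$.

**Step 3: site equations.** We first make an observation. Suppose that in (2) all $\alpha_s$ are affine in $z$, all $\lambda_s$ are constants, and $\sum_s\delta z_s\approx\text{const}$ on site states. The coefficient of $|z_a|^2$ in the sum is $-\frac43\bar\alpha_a$, so all $\alpha_a\approx0$. The sum is then $\sum z_s\lambda_s$, so all $\lambda_s\approx0$.

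Put $\Delta=\sum_s\delta z_s$. For a port, (3) reads

$$g_i\approx-\sigma_i\operatorname{Re}(\zeta^j\Delta)+\Psi_i(z,\sigma_i).$$

Let $b,b'$ be distinct control variables. For each $j\in\{0,1\}$, one of the three ports has $b,b'\notin V_i\cup\{\sigma_i,y_i\}$. Taking differences in $b$ and $b'$ removes $\Psi_i$, and $\partial_b\partial_{b'}g_i$ is a constant. So $\partial_b\partial_{b'}\Delta\approx\text{const}$, and the observation gives $\partial_b\partial_{b'}g_s\approx0$.

Next take the difference in $b$ alone. The affine function $\partial_bg_i$ is $\approx0$ on tests with $\sigma_i=0$. On such tests any single further block can be varied without changing the words. So the only variable whose coefficient in $\partial_bg_i$ can survive is $\sigma_i$. Setting $\sigma_i=1$ gives $\partial_b\Delta\approx\text{const}$, and the observation gives $\partial_bg_s\approx0$.

Every monomial of $g_s$ contains a control variable. Hence $g_s\approx0$ and $\delta z\approx0$.

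**Step 4: non-partner rows.** Now (3) says $g_i\approx\Psi_i$. For $k\in V_i$, the affine function $\partial_{c_k}g_i$ is $\approx0$ on tests where the triple-mates of $k$ are off.

Flipping a single bit in another triple of row $i$ shows that the coefficient of that bit is $\approx0$. Changes of the word in row $i$ therefore do not affect $\partial_{c_k}g_i$. We may now vary any block outside $V_i$, adjusting that word, and conclude that its coefficients are $\approx0$. So is the constant term. Thus

$$g_i\approx\sum_{\text{edges }kl}\phi_{kl}c_kc_l+g_i',$$

where $g_i'$ involves no bit of $V_i$. Lemma 3.3 applies as in Step 2, and (N3) gives $\phi\approx0$.

Each nonconstant monomial of $g_i'$ contains a control variable $b$ that is not an input. The difference in $b$ removes $\Psi_i$, and varying one more block shows that all coefficients of $\partial_bg_i'$ are $\approx0$. Either $g_i'$ has no constant term or $\Psi_i=0$. Hence $g_i\approx0$ and $\Psi_i\approx0$.

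**Step 5: partner rows.** Let $i$ be a partner. Since all $\Psi_j\approx0$, the displacement of upstream outputs under $g^I$ is $\approx0$. So (3) becomes

$$g_i(x)\approx-\tfrac1{100}\sum_j\theta_{ij}\,\delta y_j .$$

The right side is $\approx0$ whenever $g_j(x)\approx0$ for all rows $j$ upstream of $i$.

First keep the switches of row $i$ off. The argument of Step 4 removes all monomials of $g_i$ that contain none of them. Do this for every partner.

Next let $\theta_{ij}$ be the only switch that is on in rows $i$ and $j$. Then $g_j(x)\approx0$, so the affine function $\ell=\partial_{\theta_{ij}}g_i$ is $\approx0$ on these tests. We find its coefficients in the following order.

1. Those of the free outputs are $\approx0$.
2. A bit of $V_j$ that is neither a switch nor adjacent to $\theta_{ij}$ can be flipped without changing any word, after putting its triple into $S$. So its coefficient is $\approx0$, and the word in row $j$ no longer matters.
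3. Flipping a single bit of $V_i$ changes at most the word in row $j$. So these coefficients are $\approx0$ too.
4. Both words may now change. This handles $y_j=\pm1$, all other blocks except the switches of rows $i$ and $j$, and finally the constant term.

After doing this for all $i$ and $j$, only monomials $\theta_{ij}\theta_{ij'}$ and $\theta_{ij}\theta_{jj'}$ remain in $g_i$. Turn on exactly such a pair of switches, besides $\theta_{pi}$. The perturbations of the upstream rows are $\approx0$ at this test, so the coefficient of the pair is $\approx0$.

We have shown $\eta\lesssim(\eta+\varepsilon)^{3/2}+\kappa\eta$. Since $\kappa$ is small, both $\eta$ and $E$ are $O^*(\varepsilon^{3/2})$. ∎

### 4.4 The Input Part

First-order information does not isolate the remaining coefficients. A test has at most two nonzero sites, while a coefficient of $g_s$ can involve three. The probes detect such coefficients through a sum of squares, which is how the root count stays near $n^2$.

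**Lemma 4.4.** *We have $\|g^I\|\lesssim\kappa^{3/2}+\varepsilon^{1/2}$.*

*Proof.* Here $\alpha_s$ and $\lambda_s$ refer to $g^I$. For a site state $z$, let $\tilde z$ be the nearby root of the site equations of $F+g^I$. Then $\tilde z-z$ is given by (2) up to $O^*(\kappa^2)$.

Let $\pi$ be a polynomial of degree at most $4$ with coefficients $O^*(1)$. Combining the bounds on $\Psi_i$ for the probes gives

$$\sum_s\pi(s)\bigl(|\tilde z_s|^2-|z_s|^2\bigr)=q_\pi(\tilde z)+O^*(\varepsilon),\tag{5}$$

where $q_\pi$ is a quadric with coefficients $O^*(\kappa)$. For the ports, subtracting the cases $\sigma_i=0$ and $\sigma_i=1$ gives an affine function $\ell$ with

$$\sum_s(\tilde z_s-z_s)=\ell(z)+O^*(\kappa^2+\varepsilon).\tag{6}$$

Fix sites $a\ne b$ and consider the 16 states supported on them.

*First order.* Work up to $O^*(\kappa^2+\varepsilon)$. Taking $\pi(s)=\|s-b\|^2$ in (5) shows that

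$$\operatorname{Re}(\bar z_a\,\delta z_a)=-\operatorname{Re}(z_a\alpha_a)+|z_a|^2\operatorname{Re}\lambda_a$$

agrees with a quadric on these states. Its cubic components in the product basis must vanish. So $\alpha_a$ has no term $|z_b|^2$, and $\operatorname{Re}\lambda_a=0$. This holds for all pairs $a,b$.

The coefficient of $|z_a|^2$ in (6) is now $-\frac43\bar\alpha_a$. Hence $\alpha_a$ vanishes on states with at most one nonzero site. Every $\alpha_s$ is therefore a sum of terms bilinear in two different sites. On our 16 states this gives

$$\tilde z-z=D(z_a,z_b)+O^*(\kappa^2+\varepsilon),$$

where $D=O^*(\kappa)$ is real-bilinear, with $D_a=z_a\lambda_a(z_b)$ and $D_b=z_b\lambda_b(z_a)$.

*Second order.* Take $\pi(s)=\|s-a\|^2\|s-b\|^2$. It vanishes at $a$ and $b$ and is at least $1$ at every other site. Equation (5) becomes

$$\sum_{s\ne a,b}\pi(s)|D_s|^2=q_\pi(z)+\nabla q_\pi(z)\cdot D+O^*(\kappa^3+\varepsilon).$$

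Apply the functional $\phi\mapsto\frac13\sum_j\phi(\zeta^j)-\phi(0)$ in both $z_a$ and $z_b$. It annihilates affine functions. The polynomial on the right has degree at most $3$, so each of its monomials has degree at most $1$ in one of the two sites and is annihilated. The left side becomes its average over the nine states with $z_az_b\ne0$. Hence $D_s\lesssim\kappa^{3/2}+\varepsilon^{1/2}$ for $s\ne a,b$.

Now work up to this error. The bilinear part of (6) gives $z_a\lambda_a(z_b)+z_b\lambda_b(z_a)=0$. Both $\lambda$'s are purely imaginary, and distinct cube roots of unity are independent over $\mathbb R$. So both vanish.

This bounds all coefficients in the site equations, and hence $\tilde z-z$. The bounds on $\Psi_i$ then bound the values of each $g_i^I$ on all input states. These values determine its reduced coefficients. ∎

**Proof of Proposition 4.1.** Lemmas 4.3 and 4.4 give $\kappa\lesssim\kappa^{3/2}+\varepsilon^{1/2}$. Since $\kappa$ is small, $\kappa\lesssim\varepsilon^{1/2}$. So $\kappa\le\varepsilon^{1/3}$ for large $n$. ∎

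## 5 From Rigidity to a Trap

**Lemma 5.1.** *If $\|f-F\|\le\varepsilon^{1/3}$, then $f$ has finitely many complex projective roots, each of multiplicity at most $2^d$. Moreover $N(f)=O_r(n^{2+C_0/r})$ for an absolute constant $C_0$.*

*Proof.* Normalize a projective root to have largest coordinate of modulus $1$, and let $x_0$ be its homogenizing coordinate. The bit and site equations give $\|(c,z)\|\lesssim|x_0|+\varepsilon^{1/6}$. Each homogenized monomial of $H_i$ has a factor among $x_0,c,z$, so also $|y_i|^2\lesssim|x_0|+\varepsilon^{1/6}$. Hence $|x_0|\gtrsim1$.

So all roots are affine and of size $O^*(1)$, and $(c,z)$ is within $O^*(\varepsilon^{1/6})$ of a root of the unperturbed bit and site equations. Deforming $f$ to $F$ shows that exactly $2^d$ roots lie over each such configuration.

For a real root, both gates force $h_i\ge0$ at that configuration. So at most two sites are nonzero, and at most $10^6$ bits outside each gate's set $V_i$ are on. These two sets are disjoint. Therefore

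$$N(f)\le2^d(3K+1)^2(M+1)^{2\cdot10^6}=O_r(n^{2+C_0/r}).\qquad∎$$

The group of equivalences is not compact, so we must also exclude escape through degenerate changes of coordinates. Call a system *mild* if it has finitely many complex roots, at least $2^\nu-1$ of them distinct.

Mildness is a Zariski open condition. The systems with a singular root form an irreducible hypersurface, since they are the image of an irreducible incidence variety. This hypersurface contains the mild system

$$x_j^2=1\quad(j<\nu),\qquad x_\nu^2=\sum_{j<\nu}(1-x_j).$$

So the systems that are not mild have codimension at least two.

**Lemma 5.2.** *Suppose $\|f_j-F\|\le\varepsilon^{1/3}$ and $f_j\to f'$. If systems equivalent to $f_j$ converge to a mild system $f$, then $f$ is equivalent to $f'$.*

*Proof.* Let $P_j$ be the matrices of norm one that carry the roots of $f_j$ to those of the equivalent systems. Pass to a subsequence with $P_j\to P$. If $P$ is invertible, we are done, since both limit systems have linearly independent equations.

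Suppose $P$ has rank $m\le\nu$. Let $t$ count the roots of $f'$ outside $\ker P$, with multiplicity. Their images are roots of $f$ in a $\mathbb P^{m-1}$, of total multiplicity at least $t$. Bézout's bound and mildness give $t\le2^{m-1}+1$.

The kernel contains at most $2^{\nu-m}$ distinct roots of $f'$, so

$$2^{\nu-m+d}\ge2^\nu-t\ge2^{\nu-1}-1.$$

Hence $m\le d+1$ and $t\le2^d+1=o(n)$.

For each site $s$, let $X_s$ consist of the roots of $F$ with $z_s\ne0$, at most one other nonzero site, and at most one bit on. Their inverse Jacobians are $O^*(1)$, so they continue to roots of $f'$ within $O^*(\varepsilon^{1/3})$. An affine function with largest coefficient $1$ has modulus $\gtrsim1$ somewhere on $X_s$, as we see by varying the signs of the outputs and then one block at a time.

Each root belongs to at most two sets $X_s$. Thus every hyperplane misses at least $K/2$ roots of $f'$. This gives $t\ge K/2$, a contradiction. ∎

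**Proof of Theorem 1.1(2).** Let $\mathcal K$ be the set of passing systems within $\varepsilon^{1/3}$ of $F$. It contains $F$. Choose $f^*\in\mathcal K$ with the largest count $N^*$.

Let $\mathcal U$ be the set of systems equivalent to a member of $\mathcal K$. Then $N\le N^*$ on $\mathcal U$. Passing is an open condition, so $\mathcal U$ is open by Proposition 4.1.

Let $\mathcal C$ be the component of $f^*$ in $\{N\ge N^*\}$, and let $\mathcal C^\circ$ be its set of mild systems. By the codimension bound, $\mathcal C^\circ$ is connected and dense in $\mathcal C$. In particular it meets $\mathcal U$.

We claim that $\mathcal U\cap\mathcal C^\circ$ is closed in $\mathcal C^\circ$. By Lemma 5.2, a limit point $f\in\mathcal C^\circ$ is equivalent to a limit $f'$ of systems $f_j\in\mathcal K$. The system $f'$ has at least $N^*$ simple real roots, and they continue to $f_j$ for large $j$. Since $N(f_j)\le N^*$, they account for all simple real roots of $f_j$, including its clusters. So the clusters stay real and simple in the limit. Hence $f'\in\mathcal K$ and $f\in\mathcal U$.

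It follows that $\mathcal C^\circ\subset\mathcal U$. Then $N=N^*$ on $\mathcal C^\circ$, and also on $\mathcal C$ because simple roots persist under perturbation. So $f^*$ is a trap. Lemmas 2.1 and 5.1 give $T(n)=O_r(n^{2+C_0/r})$, and we choose $r>C_0/\gamma$. ∎

## 6 Discussion

In the matrix space of [7], continuous search that never loses a solution has worst-case guarantee exactly $n^{2+o(1)}$. To reach even the Gaussian baseline from every starting point, a method must accept losses or make jumps. This gives a rigorous reason to allow the non-monotone trajectories observed in [7].

The constants in the construction are very large, so the upper bound says nothing about the size $n=10$ used in those experiments. The lower bound does apply there: no invertible tuple with at most 46 solutions is a trap. We have not shown that a random starting point leads to a poor trap, or that comparable traps exist when only the susceptances and injections of a network may vary. Both questions remain open.
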